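# A Short Proof of Near-Minimaxity for Isotonic Global–Local Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the risk theorem of Datta, Polson and Sokolov for cross-fit isotonic empirical Bayes shrinkage. The upper bound uses only the first-order condition for isotonic least squares and Doob's maximal inequality. When the first $s$ of $p$ means carry the signal, it gives risk $O\{(s+\log p)\sigma^2/n\}$, with or without conditioning on correct binning and with no margin assumption. We also show that the conditional bound as originally printed can fail at very low signal-to-noise ratio. Our bound has the exact worst-case order in that regime, so it recovers the printed bound wherever that bound is true.

Keywords: empirical Bayes, isotonic regression, minimax risk, shrinkage.

## 1 Introduction

In series regression the coefficients come in a natural order, and the later ones are expected to matter less. An empirical Bayes analysis can express this by giving the coefficients Gaussian priors with decreasing variances, which are then fitted by isotonic regression. Datta, Polson and Sokolov (2025, Theorem 7), henceforth DPS, state that a cross-fit version of this rule is minimax up to logarithmic factors over sparse ordered signals.

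Their proof first shows that the variances are estimated accurately. It passes through an oracle shrinkage rule, a risk-transfer lemma, a tangent-cone oracle inequality, a refinement of blocks along dyadic bins, and a projection bound for sub-exponential noise. Removing the conditioning on the bins takes a further concentration argument.

We observe that accurate variances are not needed. It is enough that the fit is not too small where there is signal and not too large where there is none. Each property follows by perturbing the fit in a single direction. This gives three things:

1. A proof of about a page, for the same estimator, that uses none of the machinery above.
2. A stronger conclusion: the two logarithmic factors become one additive logarithm, and the binning and margin conditions disappear.
3. A correction. The printed conditional bound tends to zero too quickly with the signal radius, and we determine exactly where it holds.

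Section 2 recalls earlier work, Section 3 states the results, and Section 4 discusses them. The proof is in Appendix A. Appendices B and C contain the low-signal lower bound and an extension, and Appendix A does not depend on them.

## 2 Ordered Global–Local Shrinkage

Deaton (1980) fitted ordered prior variances in polynomial regression, and DPS build on his construction. Beran and Dümbgen (1998) chose monotone shrinkage factors by minimizing estimated risk. Ma, Foster and Stine (2014) identified the order-restricted marginal likelihood rule as a James–Stein-type rule on data-driven blocks. They bounded its total Bayes regret by a multiple of $\sqrt p$ times the noise variance, which is too large for very sparse signals. Lemma 6 below can be viewed as a one-sided, weighted form of their block representation.

Our tools are classical. The optimality conditions for isotonic regression are in Robertson, Wright and Dykstra (1988), and Baraud (2026) recently tested them against sign vectors to study $\ell_1$ risk. Lemma 7 bounds an isotonic fit by running averages and then applies a martingale inequality. This technique appears in Zhang (2002) and Chatterjee, Guntuboyina and Sen (2015). Soloff, Guntuboyina and Pitman (2018) show that a harmonic sum is the exact isotonic risk for pure noise. The sign hypercube in our minimax lower bound is the one used by DPS.

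## 3 Risk bounds for cross-fit isotonic shrinkage

We observe $Y\sim N(\theta,\lambda I_p)$, where $\lambda=\sigma^2/n$ is known, and we put $\nu=2\lambda$.

**Definition 1 (Sparse ordered class).** For $1\le s\le p$ and $R>0$, let $\Theta_\downarrow(s,R)$ consist of all $\theta\in\mathbb R^p$ with $R\ge\theta_1^2\ge\dots\ge\theta_s^2$ and $\theta_i=0$ for $i>s$.

**The estimator.** Let $\mathcal C=\{v\in\mathbb R^p:v_1\ge\dots\ge v_p\ge0\}$. For positive weights $w$, write
$$\operatorname{iso}_w(x)=\arg\min_{v\in\mathcal C}\sum_i w_i(x_i-v_i)^2 .$$
Draw $Z\sim N(0,\lambda I_p)$ and $Z'\sim N(0,\nu I_p)$, independently of each other and of $Y$, and set
$$Y^{(\pm)}=Y\pm Z,\qquad Y^{(1)}=\frac{Y^{(+)}+Z'}{\sqrt2},\qquad Y^{(2)}=\frac{Y^{(+)}-Z'}{\sqrt2},\qquad X_i^{(j)}=(Y_i^{(j)})^2-\nu .$$
The pilot fit is $\widetilde V=\operatorname{iso}_{\mathbf 1}(X^{(1)})$. It determines integers $m_i\ge0$ and weights $w_i$ by
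$$2^{m_i}\nu\le(\widetilde V_i\wedge R)+\nu<2^{m_i+1}\nu,\qquad w_i=(2^{m_i}\nu)^{-1}.$$
Since $\widetilde V$ is nonincreasing, $w$ is nondecreasing. The DPS estimator is
$$v=\operatorname{iso}_w(X^{(2)}),\qquad \widehat V_i=v_i\wedge R,\qquad \widehat\theta_i=\frac{\widehat V_i}{\widehat V_i+\nu}\,Y_i^{(-)}. \tag{1}$$

**Remark 2 (Normalization of the folds).** DPS treat $Y^{(1)}$ and $Y^{(2)}$ as having mean $\theta$, whereas their formulas give mean $\theta/\sqrt2$. We cover both readings, since we use only that $Y^{(1)},Y^{(2)},Y^{(-)}$ are independent with
$$Y^{(1)},Y^{(2)}\sim N(a\theta,\nu I_p),\qquad Y^{(-)}\sim N(\theta,\nu I_p),\qquad a\in\{1/\sqrt2,\,1\}. \tag{2}$$

**The original statement.** The binning event (B1) is that $2^{m_i}\nu\le\theta_i^2+\nu<2^{m_i+1}\nu$ for all $i$. We condition on it only when it has positive probability. The margin condition, for a fixed $\kappa\in(0,1/4)$, asks that each $\theta_i^2+\nu$ lie in $[(1+\kappa)2^m\nu,(1-\kappa)2^{m+1}\nu]$ for some integer $m\ge0$. Put
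$$\Psi=s\lambda\log(ep/s)\log(1+R/\lambda).$$
DPS make three assertions over $\Theta_\downarrow(s,R)$, with universal constants.

- **(a)** The risk of $\widehat\theta$ given (B1) is at most $C\Psi$.
- **(b)** If $R\ge\lambda$, the minimax risk is at least $cs\lambda$.
- **(c)** Under the margin condition and $\kappa^2\nu/(R+\nu)\gtrsim\log p$, the unconditional risk is at most $C'\Psi+C'(sR+p\lambda)p^{-3/2}$.

To state our result, let
$$r=\min(1,R/\nu),\qquad L(m)=\sum_{k=1}^m\min(r^2,1/k),\qquad U=\nu\{10sr+16L(p-s)\}.$$

**Theorem 3 (Risk of isotonic empirical Bayes shrinkage).** *For all $1\le s\le p$, $R>0$ and $\theta\in\Theta_\downarrow(s,R)$,*
$$\mathbb E_\theta\|\widehat\theta-\theta\|_2^2\le U\qquad\text{and}\qquad \mathbb E_\theta\big[\|\widehat\theta-\theta\|_2^2\mid(\mathrm{B1})\big]\le U .$$
*If $R\ge\lambda$, then for a universal $c>0$,*
$$\inf_{\tilde\theta}\sup_{\theta\in\Theta_\downarrow(s,R)}\mathbb E_\theta\|\tilde\theta-\theta\|_2^2\ge cs\lambda .$$

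**Corollary 4 (The DPS bounds).** *Assertions (b) and (c) hold. Assertion (a) holds whenever $R\ge\lambda$, with $C=76$, and it then also holds without conditioning. For every $R>0$,*
$$U\le20s\lambda+32\lambda\log(ep)\le52\,s\lambda\log(ep/s). \tag{3}$$

*Proof.* We have $L(p)\le\log(ep)\le s\log(ep/s)$, because $x\log(ep/x)$ increases on $[1,p]$. This gives (3). For $R\ge\lambda$, assertion (a) follows from $\log(1+R/\lambda)\ge\log2$. Assertion (b) is part of the theorem.

In (c), the condition $\kappa^2\nu/(R+\nu)\gtrsim\log p$ bounds $p$ by a constant $p_0$, since its left side is below $1/16$. Hence $L(p-s)\le p_0r$. Also $\nu r=\min(R,2\lambda)\le2\lambda\log(1+R/\lambda)$. Therefore $U\le(20+32p_0)\Psi$. ∎

Inequality (3) also contains the low signal-to-noise corollary of DPS. It remains to consider (a) for $R<\lambda$, where Theorem 3 is sharp.

**Proposition 5 (Exact order at low signal-to-noise ratio).** *If $R<\nu$, then (B1) always holds, and for a universal $c_1>0$,*
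$$c_1U\le\sup_{\theta\in\Theta_\downarrow(s,R)}\mathbb E_\theta\|\widehat\theta-\theta\|_2^2\le U .$$

**The exact range of assertion (a).** For $R<\lambda$ we have $\Psi\asymp\nu sr\log(ep/s)$. By Proposition 5, assertion (a) holds uniformly over a family of such parameters if and only if
$$L(p-s)\lesssim sr\log(ep/s) \tag{4}$$
on that family. In that case $U\lesssim\Psi$, so Theorem 3 proves it.

Condition (4) can fail. For $s=1$ and $R=\nu/\sqrt p$, its left side is $1-1/p$ and its right side is $p^{-1/2}\log(ep)\to0$. So **(a) is false with no restriction on $R$, and Theorem 3 proves it on every family of parameters where it is true.** The gap in the original argument is that the number of bins, which is at least one, is taken to be of order $\log(1+R/\nu)$.

Since the estimator already uses $R$, one may also change it to return $0$ when $R<\lambda$. Its loss there is at most $sR\le\Psi/\log2$, and (a) then holds as printed for every $R$.

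## 4 Discussion

The factor $\log(1+R/\lambda)$ in the original bound counts dyadic bins, and the factor $\log(ep/s)$ comes from estimating a monotone sequence with $s$ jumps. Neither cost is needed for estimating $\theta$. By (3), for $R\ge\lambda$ and $s\ge\log p$ the estimator is minimax up to a constant.

The upper bound also uses little structure. It needs the signal to lie in the first $s$ coordinates, but does not use the ordering among them. Of the weights, it needs only that they are nondecreasing and become constant soon after the signal ends. Appendix C shows that the same two lemmas handle the practical estimator, which uses no auxiliary randomness.

## A Proof of Theorem 3

### Proof outline

We fix the pilot and split the risk into bias and variance. Raising the fit on the signal coordinates bounds the bias (Step 1). Lowering it on the null coordinates bounds the variance (Step 2) and controls the pilot (Step 3). Step 4 is the lower bound.

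The one external result is Doob's inequality: a square-integrable martingale $A_1,\dots,A_m$ satisfies $\mathbb E\max_jA_j^2\le4\,\mathbb EA_m^2$ (Durrett, 2019, Chapter 4).

### Auxiliary lemmas

Let $v=\operatorname{iso}_w(x)$ and $d\in\mathbb R^p$, with the convention $v_{p+1}=d_{p+1}=0$. Call $d$ *admissible* if $d_i\ge d_{i+1}$ for every $i\le p$ with $v_i=v_{i+1}$. Then $v+\epsilon d\in\mathcal C$ for all small $\epsilon>0$, and differentiating the objective at $\epsilon=0$ gives
$$\sum_iw_i(x_i-v_i)d_i\le0. \tag{5}$$

**Lemma 6 (The fit is not too small).** *If $w$ is nondecreasing and $x_i=y_i^2-1$, then for every $s\le p$,*
$$\sum_{i\le s}\frac{y_i^2}{1+v_i}\le s .$$

*Proof.* The direction $d_i=\mathbf 1\{i\le s\}/\{w_i(1+v_i)\}$ is nonnegative, and it is nonincreasing wherever $v$ is constant. It is therefore admissible, and (5) is the claim. ∎

**Lemma 7 (The fit is not too large).** *Fix $t\le p$ and weights with $w_{t+1}=\dots=w_p$. If $x_{t+1},\dots,x_p$ are i.i.d. with mean $0$ and variance $2$, then*
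$$\mathbb E\sum_{i>t}(v_i\wedge r)^2\le8L(p-t).$$

*Proof.* Put $S_j=x_{t+1}+\dots+x_{t+j}$ and $M_k=\max_{k\le j\le p-t}|S_j|/j$. Suppose $v_{t+k}>0$, and let $t+j$ be the last index at which $v$ takes this value. The direction $d_i=-\mathbf 1\{t<i\le t+j\}$ increases only from $t+j$ to $t+j+1$, where $v$ drops, so it is admissible. By (5),
$$S_j\ge v_{t+1}+\dots+v_{t+j}\ge j\,v_{t+k}. \tag{6}$$
Hence $0\le v_{t+k}\le M_k$ in all cases.

By symmetry, $\mathbb E[S_j/j\mid S_{j+1},\dots,S_{p-t}]=S_{j+1}/(j+1)$. Thus $S_j/j$ is a martingale as $j$ runs down from $p-t$ to $k$, and Doob's inequality gives $\mathbb EM_k^2\le4\,\mathbb E(S_k/k)^2=8/k$. So $\mathbb E(v_{t+k}\wedge r)^2\le\min(r^2,8/k)$, and we sum over $k$. ∎

### Proof of the theorem

For the upper bounds, rescale so that $\nu=1$ and $r=1\wedge R$. Let $v$ be as in (1) and put $g_i=\widehat V_i/(1+\widehat V_i)$, so that $0\le g_i\le v_i\wedge r$. Write $\mathbb E_1$ for expectation given $Y^{(1)}$. This conditioning fixes the weights and does not change the joint law of $Y^{(2)}$ and $Y^{(-)}$. Integrating out $Y^{(-)}$ gives
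$$\mathbb E_1\|\widehat\theta-\theta\|_2^2=\mathbb E_1\sum_{i\le s}\frac{\theta_i^2}{(1+\widehat V_i)^2}+\mathbb E_1\sum_{i\le p}g_i^2. \tag{7}$$

**Step 1: Bias.** Write $y=Y^{(2)}=a\theta+\xi$ with $\xi\sim N(0,I_p)$. Since $a^2\ge1/2$, we have $\theta_i^2\le4y_i^2+4\xi_i^2$. If $\widehat V_i=R$, the $i$th bias term is at most $R/(1+R)^2\le1$, and otherwise $\widehat V_i=v_i$. In both cases,
$$\frac{\theta_i^2}{(1+\widehat V_i)^2}\le1+\frac{4y_i^2}{1+v_i}+4\xi_i^2 .$$
By Lemma 6, the first term of (7) is at most $9s$. It is also at most $\|\theta\|_2^2\le sR$, and hence at most $9sr$.

**Step 2: Variance.** Let $N=\#\{i>s:\widetilde V_i\wedge R\ge1\}$, a function of $Y^{(1)}$. Since the pilot is nonincreasing, $w_i=1$ for all $i>s+N$. On these coordinates the $X_i^{(2)}$ are i.i.d. $\chi_1^2-1$, so Lemma 7 applies with $t=s+N$. Using $g_i\le r\le1$ on the first $s+N$ coordinates, the second term of (7) is at most $sr+N+8L(p-s)$.

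**Step 3: Averaging over the pilot.** For every value of $Y^{(1)}$ we have shown that
$$\mathbb E_1\|\widehat\theta-\theta\|_2^2\le10sr+8L(p-s)+N .$$
The event (B1) is determined by $Y^{(1)}$. It forces $m_i=0$ for $i>s$, that is, $N=0$. This proves the conditional bound.

In general $N\le\sum_{i>s}(\widetilde V_i\wedge r)^2$, since each index counted by $N$ contributes $1$ to this sum. Lemma 7, applied to the pilot with $t=s$, gives $\mathbb EN\le8L(p-s)$. This proves the unconditional bound.

**Step 4: Minimax lower bound.** Return to the original scale. Let $\theta_1,\dots,\theta_s$ be independent and uniform on $\{\pm\sqrt\lambda\}$, and let the other coordinates be zero. For $R\ge\lambda$ this prior is supported on $\Theta_\downarrow(s,R)$. For $i\le s$, the posterior mean of $\theta_i$ is $\sqrt\lambda\tanh(Y_i/\sqrt\lambda)$, so the posterior variance is $\lambda\operatorname{sech}^2(Y_i/\sqrt\lambda)$. The Bayes risk is therefore $cs\lambda$, where $c=\mathbb E\operatorname{sech}^2(1+G)>0$ and $G\sim N(0,1)$. The minimax risk is at least the Bayes risk. ∎

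## B Proof of Proposition 5

Take $\nu=1$, so that $R=r<1$. Then $m_i=0$ and $1\le\theta_i^2+1<2$ for all $i$, so $w=\mathbf 1$ and (B1) holds. Only the lower bound needs proof.

At $\theta_1=\dots=\theta_s=\sqrt R$, the bias term of (7) is at least $sr/4$, because $\widehat V_i<1$.

At $\theta=0$, the $x_i=X_i^{(2)}$ are i.i.d. $\chi_1^2-1$, and the risk is at least $\frac14\sum_k\mathbb E(v_k\wedge r)^2$. Fix $k\le\lceil p/2\rceil$, and let $h$ be the first index with $v_h=v_k$. The direction $d_i=\mathbf 1\{h\le i\le2k-1\}$ is admissible, so (5) gives
$$2k\,v_k\ge\sum_{i=h}^{2k-1}v_i\ge\sum_{i=h}^{2k-1}x_i\ge\sum_{i=k}^{2k-1}x_i-\max_{1\le l\le k}\Big|\sum_{i=l}^{k-1}x_i\Big| .$$
The last two terms are independent. By Doob's and Markov's inequalities, the maximum exceeds $4\sqrt k$ with probability at most $8k/(16k)=1/2$. The sum is at least $5\sqrt k$ with probability $q_k=\mathbb P(\chi_k^2\ge k+5\sqrt k)$. Each $q_k$ is positive, and $q_k$ has a positive limit by the central limit theorem, so $q=\inf_kq_k>0$.

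Thus $v_k\ge1/(2\sqrt k)$ with probability at least $q/2$, and
$$\mathbb E(v_k\wedge r)^2\ge(q/8)\min(r^2,1/k).$$
The first $\lceil p/2\rceil$ terms make up at least half of $L(p)$, so the risk at $0$ is at least $qL(p)/64$. The larger of this and $sr/4$ is at least a universal multiple of $U$. ∎

## C Extension to the practical estimator

The order-restricted marginal likelihood rule is $\bar\theta_i=v_iY_i/(v_i+\lambda)$, where $v=\operatorname{iso}_{\mathbf 1}(x)$ and $x_i=Y_i^2-\lambda$ (Ma, Foster and Stine, 2014, Proposition 2.1).

**Proposition 8 (Risk without cross-fitting).** *If $\theta_i=0$ for $i>s$, then $\mathbb E_\theta\|\bar\theta-\theta\|_2^2\le\lambda\{4s+8\log(ep)\}$.*

*Proof.* Take $\lambda=1$. Since $\bar\theta_i-\theta_i=(Y_i-\theta_i)-Y_i/(1+v_i)$, Lemma 6 bounds the risk on the first $s$ coordinates by $2s+2s$.

For the other coordinates, use the notation of Lemma 7 with $t=s$. Let $J=\{i>s:v_i=u\}$ be nonempty with $u>0$, and let $\mu$ be the average of $x$ over $J$. We claim that $u\le\mu\le M_k$ whenever $s+k\in J$. If $J=\{s+1,\dots,s+j\}$, then $\mu=S_j/j$ and the claim follows from (6). Otherwise $J$ is a whole level set of $v$, both $\pm\mathbf 1_J$ are admissible, and $\mu=u\le M_k$. Hence
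$$\sum_{i\in J}\bar\theta_i^2=|J|\Big(\frac{u}{1+u}\Big)^2(1+\mu)\le|J|\,\frac{\mu^2}{1+\mu}\le\sum_{k:\,s+k\in J}M_k^2 .$$
Coordinates $i>s$ with $v_i=0$ contribute no loss. Summing over $J$ and using $\mathbb EM_k^2\le8/k$ completes the proof. ∎
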